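# A barrier to the diagrammatic solution of neural networks at fixed connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wakhloo derived formulae for the stationary correlations of a random recurrent network by estimating diagrams, which are polynomials in the synaptic weights. We ask how far such estimates determine the stationary state. Call an ensemble of $N\times N$ matrices quiet if polynomials of degree up to $cN$ do not distinguish it from i.i.d. Gaussian weights of variance $\sigma^2/N$. For a tanh network with weak white noise of amplitude $\varepsilon$, we prove that the formula for the equal-time preactivation covariance has relative error $O(\varepsilon^2)$ in every quiet ensemble if $\sigma<1/\sqrt2$. For each $1/\sqrt2<\sigma<1$, we construct a quiet ensemble in which this error is at least of order $\varepsilon^{-2}$. For $\sigma$ slightly above $1/\sqrt2$, its pairwise correlations are of order one, and the $m$-point Wick formula is wrong by a factor close to $(m-1)!!$. This last failure persists for all odd Lipschitz transfer functions uniformly close to tanh, including sigmoids of arbitrarily large gain. The formulae for exactly independent weights are not contradicted.

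## I. Introduction

Recurrent networks with random weights are a standard model for relating connectivity to activity [1, 2]. We consider $N$ units whose preactivations obey

$$dx=[-x+J\phi(x)]\,dt+\sqrt2\,\varepsilon\,dW. \tag{1}$$

Here $W$ is a Brownian motion in $\mathbb R^N$, and $\phi$ is an odd, bounded, Lipschitz function applied to each coordinate. For every $J$ and $\varepsilon>0$, the process converges to a unique stationary law $\pi$, which is symmetric under $x\mapsto-x$. We write $\langle\cdot\rangle$ for its averages and set $C^x=\langle xx^\top\rangle$ and $C^\phi=\langle\phi(x)\phi(x)^\top\rangle$.

Let $\mathbb Q$ be the ensemble with independent $J_{ij}\sim\mathcal N(0,\sigma^2/N)$. Dynamical mean-field theory describes one unit by a centered stationary Gaussian process, with averages $\langle\cdot\rangle_0$, whose power spectra satisfy

$$(1+\omega^2)C_0^x(\omega)=\sigma^2C_0^\phi(\omega)+2\varepsilon^2. \tag{2}$$

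Shen and Hu [3] proposed that this scalar theory also determines the covariance matrix at fixed $J$. Put $\beta=\langle\phi'\rangle_0$ and $C_0^r=C_0^\phi-\beta^2C_0^x$. Their prediction for $C^x$ is

$$\widehat C=\int\frac{d\omega}{2\pi}\,M\big[2\varepsilon^2I+C_0^r(\omega)JJ^\top\big]M^\dagger,\qquad M=[(1+i\omega)I-\beta J]^{-1}. \tag{3}$$

Wakhloo [4] derived this prediction diagrammatically, and Clark [5] by a cavity method. Ref. [4] also finds that pairwise correlations are $O(N^{-1/2})$ and that, for $m$ distinct units and to leading order,

$$\langle\phi(x_{a_1})\cdots\phi(x_{a_m})\rangle\simeq\sum_{\text{pairings}}\ \prod_{\{j,k\}}C^\phi_{a_ja_k}. \tag{4}$$

The derivation in Ref. [4] uses the distribution of $J$ to estimate the mean squares of diagrams and to ensure that a geometric series converges. One might therefore hope to replace independence by the requirement that all diagrams have the right size. We show that this extension is false, and we locate the coupling at which the failure begins.

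Our construction adapts the quiet planting of Bandeira, Kunisky and Wein [6], who hid a Boolean vector in an eigenspace of a symmetric Gaussian matrix. We leave the symmetric part of $J$ untouched and hide a sparse vector in the image of such an eigenspace under the antisymmetric part. The polynomial estimate is the planted-vector calculation of Mao and Wein [7]. Low-rank structure is known to create attractors in random networks [2], but the structure used here produces no outlying eigenvalue. Below the threshold we use the circle criterion of control theory [8].

Section II states the results, Sec. III defines the ensemble, Sec. IV outlines the argument, and Sec. V gives the proofs.

## II. Summary of results

We call a sequence $\mathbb P$ of laws on $N\times N$ matrices **quiet** if there are $c,C>0$ such that, for large $N$,

$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F|\le CN^{-1/2}(\mathbb E_{\mathbb Q}F^2)^{1/2} \tag{5}$$

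for every real polynomial $F$ of degree at most $cN$ in the entries of $J$.

A diagram $D$ of Ref. [4] with $k$ weights is a polynomial of degree $k$. Gaussian hypercontractivity gives $\mathbb E_{\mathbb Q}|D|^4\le9^k(\mathbb E_{\mathbb Q}|D|^2)^2$. Applying Eq. (5) to $|D|^2$ yields

$$\mathbb E_{\mathbb P}|D|^2=\big[1+O(3^kN^{-1/2})\big]\,\mathbb E_{\mathbb Q}|D|^2 .$$

The same holds for sums of diagrams of order at most $k$. Every fixed-order estimate and cancellation thus carries over to a quiet ensemble, with the same leading constant. The series that defines $M$ also converges (Sec. III A).

We measure the error of Eq. (3) by $\mathcal E=\|C^x-\widehat C\|_F/\|\widehat C\|_F$. Statements about mean-field quantities apply to every solution of Eq. (2). "With high probability" refers to the draw of $J$ as $N\to\infty$.

**Theorem 1.** *Let $1/\sqrt2<\sigma<1$. There are constants $s,\eta,c>0$ and a quiet ensemble for which the following holds with high probability. For every odd Lipschitz $\phi$ with $\|\phi-\tanh\|_\infty\le\eta$ and every $0<\varepsilon\le\eta$,*

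$$\frac1N\operatorname{tr}C^x\ge\frac{s^2}2,\qquad\text{whereas}\qquad\langle x^2\rangle_0\le\frac{s^2}{100}.$$

*For $\phi=\tanh$, moreover, $\mathcal E\ge c\,\varepsilon^{-2}$.*

Near the threshold we can identify the stationary state. Write $|a|^2=N^{-1}\sum_ia_i^2$ for a vector $a$.

**Theorem 2.** *For each $0<\theta\le1/4$ there is $\sigma_1>1/\sqrt2$ with the following property. If $1/\sqrt2<\sigma<\sigma_1$, then Theorem 1 holds with $s^2=(\sqrt2\sigma-1)/2$. With high probability there is also a vector $v$ with $|v|=1$ such that, for the same $\phi$ and $\varepsilon$,*

$$\pi\Big\{\min_\pm|\phi(x)\mp sv|>2\theta s\Big\}\le e^{-cN/\varepsilon^2}. \tag{6}$$

*Consequently, for each fixed even $m$,*

$$\begin{aligned}\langle\phi(x_{a_1})\cdots\phi(x_{a_m})\rangle&=s^m\big[v_{a_1}\cdots v_{a_m}+O_m(\theta)\big],\\ \sum_{\text{pairings}}\prod_{\{j,k\}}C^\phi_{a_ja_k}&=s^m\big[(m-1)!!\,v_{a_1}\cdots v_{a_m}+O_m(\theta)\big].\end{aligned} \tag{7}$$

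*The errors are in root mean square over tuples of distinct indices. In that norm, $v_{a_1}\cdots v_{a_m}$ has size $1+o(1)$.*

Thus the network sits near one of two opposite patterns. Its pairwise correlations do not decay with $N$, and for small $\theta$ the Wick formula overestimates the fourth moments by a factor close to three. The statement is uniform in $\varepsilon$, so it covers the limit $\varepsilon\to0^+$ that Ref. [4] uses for the undriven network.

The theorem applies to

$$\phi(x)=\tanh x+\eta\tanh(gx/\eta)$$

for every $g\ge0$. This function is analytic, increasing, and concave for $x>0$, and its gain is $\sigma\phi'(0)=\sigma(1+g)$. There is therefore a sigmoid counterexample at every gain above $1/\sqrt2$. This includes the gains above one, which mean-field theory identifies as chaotic [1].

Below $1/\sqrt2$ no such example exists.

**Theorem 3.** *Let $\phi$ be odd, bounded, nondecreasing and $L$-Lipschitz, with $\sigma L<1/\sqrt2$. In every quiet ensemble, with high probability and for all $\varepsilon>0$,*

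$$\|C^x\|+\|C^\phi\|\le C\varepsilon^2,$$

*where $C$ depends only on $\sigma$ and $L$. In particular, the pairwise covariances are $O(\varepsilon^2N^{-1/2})$ in root mean square. If $\phi=\tanh$ and $\varepsilon\le1$, then $\mathcal E\le C\varepsilon^2$.*

## III. Setup

### A. Notation and mean-field bounds

For vectors we use $(a,b)=N^{-1}\sum_ia_ib_i$ and $|a|_r^r=N^{-1}\sum_i|a_i|^r$. The unnormalized Euclidean norm is $\|a\|_2$. For matrices, $\|\cdot\|$ is the operator norm and

$$w(J)=\max\{|u^\dagger Ju|:u\in\mathbb C^N,\ \|u\|_2=1\}$$

is the numerical radius. Constants $c,C$ may change from line to line and never depend on $N$. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $a>0$ and $\rho>\sigma$. In a quiet ensemble, with high probability, $\|J\|\le2\sigma+a$, $w(J)\le\sqrt2\sigma+a$, and $\|J^k\|\le C_{\sigma,\rho}\,\rho^k$ for all $k$.*

In the mean-field process, Gaussian integration by parts shows that $r=\phi(x)-\beta x$ is uncorrelated with $x$ at all lags. Its spectrum is therefore $C_0^r\ge0$, and Eq. (2) gives

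$$(1+\omega^2-\sigma^2\beta^2)C_0^x\ge2\varepsilon^2.$$

Since $C_0^x$ is nonnegative and integrable, this forces $\sigma|\beta|<1$. By Lemma 1, the geometric series for $M$ converges with high probability.

Equation (2) also gives $\langle x^2\rangle_0\le\varepsilon^2+\sigma^2\langle\phi^2\rangle_0$. For $\sigma<1$ it follows that

$$\langle x^2\rangle_0^{1/2}\le\frac{\varepsilon+\|\phi-\tanh\|_\infty}{1-\sigma}. \tag{8}$$

Now take $\phi=\tanh$, $\sigma<1$ and $\varepsilon\le1$. Then $0\le1-\beta=\langle\tanh^2x\rangle_0\le C\varepsilon^2$. Because $\beta x$ is the best linear approximation of $\tanh x$, we also have $\langle r^2\rangle_0\le\langle(\tanh x-x)^2\rangle_0\le C\varepsilon^6$.

Lemma 1 gives $\|M\|\le C/|1+i\omega|$ and $\|M^{-1}\|\le C|1+i\omega|$, uniformly for $0\le\beta\le1$. Let $C^{\rm lin}$ be Eq. (3) with $\beta=1$ and $C_0^r=0$. This is the stationary covariance of Eq. (1) with $\phi(x)$ replaced by $x$. The preceding bounds and the resolvent identity give

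$$c\,\varepsilon^2I\preceq\widehat C\preceq C\varepsilon^2I,\qquad\|\widehat C-C^{\rm lin}\|\le C\varepsilon^4. \tag{9}$$

### B. The planted ensemble

Let $1/\sqrt2<\sigma<1$ and $\kappa=\sigma/\sqrt2$. A sample from $\mathbb Q$ can be written as $\kappa(H+S)$, where $H$ and $S$ are independent Gaussian matrices, symmetric and antisymmetric respectively. Their off-diagonal variances are $1/N$, and the spectrum of $H$ follows the semicircle law on $[-2,2]$.

Choose parameters

$$0<s^2\le(\sqrt2\sigma-1)/2,\qquad\lambda=1+s^2,\qquad0<\delta<1/2,\qquad n=\lfloor\delta^2N\rfloor.$$

Then $\lambda/\kappa<2$. Let the columns of the $N\times n$ matrix $U$ be orthonormal eigenvectors of $H$ for the $n$ eigenvalues closest to $\lambda/\kappa$, and put $\Pi=I-UU^\top$. For an $N\times n$ matrix $\Gamma$, define

$$J(\Gamma)=\kappa\Big[H+\Pi S\Pi+UU^\top SUU^\top+N^{-1/2}\big(\Pi\Gamma U^\top-U\Gamma^\top\Pi\big)\Big]. \tag{10}$$

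Let $\Gamma_0$ have independent standard Gaussian entries. Substituting $\Gamma_0$ only resamples one block of $S$, so $J(\Gamma_0)$ has law $\mathbb Q$.

Let $f$ have independent entries, equal to $\pm1/\delta$ with probability $\delta^2/2$ each and zero otherwise. Let $\hat f=\sqrt{1-\delta^2}f+\delta g$, with $g$ a standard Gaussian vector, and let $a$ be uniform on the Euclidean unit sphere of $\mathbb R^n$. The variables $H,S,\Gamma_0,f,g,a$ are independent. The **planted ensemble** is the law of $J(\Gamma)$ with

$$\Gamma=\Gamma_0(I-aa^\top)+\hat fa^\top. \tag{11}$$

Its hidden pattern is $v=\sqrt N\,Ua$.

## IV. Sketch of the proof

The symmetric part of $J$ amplifies $v$ by the factor $\lambda>1$. Such a direction exists only when $\sqrt2\sigma>1$, which is the origin of the threshold. It does not make the linearized network unstable, because the antisymmetric part sends $v$ to another direction and returns it with the opposite sign.

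In the planted matrix, this negative feedback passes through the sparse vector $f$. The few units that carry it saturate, so their total output is small. The amplitude $\mu$ of the pattern then obeys approximately

$$\dot\mu=s^2\mu-\mu^3,$$

with stable points $\pm s$. Polynomials miss this structure because $v$ is an unknown direction in a space of dimension $\delta^2N$.

To find the stationary law, we compare the probabilities of entering and leaving the two stable states, in the manner of Freidlin and Wentzell [9]. A small fluctuation of the noise suffices to enter them, while leaving requires a larger one. Near the threshold, a Lyapunov function excludes all other states.

## V. Proof

### A. The ensemble is quiet

We follow Ref. [7, Sec. 6]. Let $h_\alpha$ be the orthonormal Hermite polynomials and $\nu_j=\mathbb Eh_j(\hat f_1)$. Conditionally on $a$, the rows $\Gamma_i$ of Eq. (11) are independent, and

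$$\mathbb E\big[e^{u\cdot\Gamma_i-\|u\|_2^2/2}\,\big|\,a\big]=\sum_j\nu_j\frac{(u\cdot a)^j}{\sqrt{j!}}.$$

Comparing coefficients gives $\mathbb E[h_\alpha(\Gamma_i)\mid a]=\nu_{|\alpha|}\sqrt{|\alpha|!/\alpha!}\;a^\alpha$. With $a'$ an independent copy of $a$, the multinomial theorem yields

$$\chi^2:=\sum_{1\le|\alpha|\le cN}\big(\mathbb Eh_\alpha(\Gamma)\big)^2=\sum_{1\le d\le cN}\mathbb E(a\cdot a')^d\;[t^d]\Big(\sum_j\nu_j^2t^j\Big)^N,$$

where $[t^d]$ extracts a coefficient.

The variable $\hat f_1$ is symmetric with variance one, so $\nu_1=\nu_2=\nu_3=0$. Cramér's inequality $|h_j(x)|\le2e^{x^2/4}$ gives $\sup_j|\nu_j|\le C_\delta$. Hence $\sum_j\nu_j^2t^j\le1+C_\delta t^4$ for $0\le t\le1/2$. For $d\le N/16$, the choice $t=(d/N)^{1/4}$ bounds the coefficient by $(N/d)^{d/4}e^{C_\delta d}$.

The spherical moments satisfy $0\le\mathbb E(a\cdot a')^d\le(d/n)^{d/2}$. Therefore, for small enough $c=c(\delta)$,

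$$\chi^2\le\sum_{4\le d\le cN}(C_\delta d/N)^{d/4}=O(1/N).$$

For fixed $H$ and $S$, Eq. (10) is affine in $\Gamma$. Thus $F(J(\Gamma))$ is a polynomial in $\Gamma$ of degree at most that of $F$. Its Hermite expansion and the Cauchy–Schwarz inequality bound the change in its conditional mean by $\chi$ times its conditional $L^2$ norm under $\Gamma_0$. Averaging over $H$ and $S$ proves Eq. (5).

### B. Structure of the planted matrix

Put $P=I-vv^\top/N$, $B=PJP$ and $Z=\{i:f_i\ne0\}$. The vector $v$ is uniform on the sphere $|v|=1$. With high probability,

$$\#Z\le2\delta^2N,\quad|f|\le2,\quad|\hat f-f|\le2\delta,\quad|v|_8\le2,\quad\big||v|_4^4-3\big|\le s^2.$$

Equation (10) gives

$$Jv=\kappa\big[Hv+UU^\top Sv+\Pi\hat f\big],\qquad J^\top v=\kappa\big[Hv-UU^\top Sv-\Pi\hat f\big].$$

By the semicircle law, the chosen eigenvalues lie within $C\delta$ of $\lambda/\kappa$, so $|\kappa Hv-\lambda v|\le C\delta$. The variable $N|UU^\top Sv|^2$ is chi-squared with $n-1$ degrees of freedom. The range of $U$ is uniformly distributed and independent of $\hat f$. Both $|UU^\top Sv|$ and $|UU^\top\hat f|$ are therefore at most $2\delta$ with high probability.

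Substituting into $J-B=N^{-1}[(Jv)v^\top+v(J^\top v)^\top-(v,Jv)vv^\top]$, we obtain

$$J=J_*+\frac\kappa N(fv^\top-vf^\top)+E,\qquad J_*=B+\frac\lambda Nvv^\top,\qquad\|E\|\le C\delta, \tag{12}$$

with an absolute constant $C$. Lemma 1 also gives $\|J\|,\|J_*\|\le3$.

We need $B$ to be stable and to have little feedback within small sets of units. For $p>0$, let $\|Y\|_*$ be the largest norm of a submatrix of $Y$ with at most $pN$ rows and at most $pN$ columns. Appendix B proves the following.

**Lemma 2.** *Let $\sigma\le\sigma_0<1$. There are $\gamma,p\in(0,1)$ and $C$, depending only on $\sigma_0$, such that with high probability*

$$\sum_{k\ge0}\frac{\|B^k\|}{(1-\gamma)^k}\le C,\qquad\sum_{k\ge1}\frac{\|B^k\|_*}{(1-\gamma)^k}\le\frac12 .$$

Expanding $G_t=e^{t(B-I)}$ in powers of $B$ gives

$$\|G_t\|\le Ce^{-\gamma t},\qquad\int_0^\infty e^{\gamma t}\|G_tB\|\,dt\le C,\qquad\int_0^\infty e^{\gamma t}\|G_tB\|_*\,dt\le\frac12. \tag{13}$$

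In Secs. V C–V E we fix a matrix with these properties.

### C. Reduced dynamics

Consider the forced equation

$$\dot z=-z+J_*\tanh z+e(t), \tag{14}$$

and write $z=\mu v+y$ with $(v,y)=0$.

**Lemma 3.** *Fix $K\ge2$, let $s$ be small enough in terms of $K$ and $\sigma_0$, and put $t_0=(2/\gamma)\log(1/s)$. Suppose $|z(0)|\le Ks$ and $|e|\le s^3$ on $[0,T]$, where $T\ge t_0$. Then $|\mu|\le(K+1)s$ throughout, and $|\mu(t_0)-\mu(0)|\le Cs^{7/4}$. On $[t_0,T]$,*

$$|y|\le Cs^3,\qquad\big|\dot\mu-\mu(s^2-\mu^2)-(v,e)\big|\le C\big(s^4|\mu|+s^{21/4}\big). \tag{15}$$

*The constant $C$ depends only on $K$ and $\sigma_0$.*

*Proof.* We first work on the largest initial interval on which $|\mu|\le(K+2)s$ and $|y|\le\sqrt s$. Coordinatewise,

$$\tanh z=\mu v+y+\psi-dy,\qquad\psi=\tanh(\mu v)-\mu v,\qquad d_i=\int_0^1\tanh^2(\mu v_i+\tau y_i)\,d\tau.$$

Here $|\psi|\le Cs^3$ and $0\le d_i\le\min\{1,(|\mu v_i|+|y_i|)^2\}$. Since $Bv=0$,

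$$y(t)=G_ty(0)+\int_0^tG_{t-\tau}\big[B(\psi-dy)+Pe\big](\tau)\,d\tau. \tag{16}$$

Let $|y|_*$ be the largest value of $|y\mathbf 1_A|$ over sets $A$ of at most $pN$ units. Fix $\alpha>0$. The set where $|\mu v_i|+|y_i|>\alpha$ has at most $N(|\mu|+|y|)^2/\alpha^2$ elements, which is below $pN$ for small $s$. Thus $dy$ is the sum of a vector supported on at most $pN$ units, of norm at most $|y|_*$, and a vector of norm at most $\alpha^2|y|$.

Put $\Lambda(t)=se^{-\gamma t}+s^3$, so that $\Lambda(\tau)\le e^{\gamma(t-\tau)}\Lambda(t)$ for $\tau\le t$. Let $Y$ and $Y_*$ be the suprema of $|y|/\Lambda$ and $|y|_*/\Lambda$ on our interval. Equations (13) and (16) give

$$Y\le C+C(Y_*+\alpha^2Y),\qquad Y_*\le C+\tfrac12Y_*+C\alpha^2Y.$$

For a small $\alpha$, independent of $s$, these inequalities imply $Y\le C$. Hence $|y(t)|\le C\Lambda(t)$.

The component of Eq. (14) along $v$ is

$$\dot\mu=s^2\mu+\lambda(v,\psi)-\lambda(v,dy)+(v,e).$$

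Taylor's theorem and the moment bounds on $v$ give $\lambda(v,\psi)=-\mu^3+O(s^4|\mu|)$. Also $d_i\le2\mu^2v_i^2+2|y_i|^{3/4}$, so Hölder's inequality gives

$$|(v,dy)|\le2\mu^2|v|_6^3\,|y|+2|v|_8\,|y|^{7/4}.$$

On $[0,t_0]$ we obtain $|\dot\mu|\le Cs^3+C\Lambda^{7/4}$, whose integral is $O(s^{7/4})$. After $t_0$ we have $\Lambda\le2s^3$, which gives Eq. (15).

At $|\mu|=(K+1)s$, the term $\mu(s^2-\mu^2)$ points inward with magnitude at least $24s^3$, and it dominates the other terms in Eq. (15). Therefore $|\mu|\le(K+1)s$ and $|y|\le Cs<\sqrt s$. Neither boundary is reached, so the interval is all of $[0,T]$. ∎

### D. Entry and exit probabilities

We first relate Eq. (1) to Eq. (14), allowing an additional input $u(t)$ in the drift of Eq. (1). Let $\tilde x$ denote $x$ with its coordinates in $Z$ set to zero. Define

$$\begin{aligned}d\zeta&=-\zeta\,dt+\sqrt2\,\varepsilon\,dW,&\zeta(0)&=0,\\ \dot z&=-z+(J-\kappa fv^\top/N)\phi(x)+u,&z(0)&=\tilde x(0).\end{aligned}$$

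The difference $x-z-\zeta$ starts on $Z$ and is driven by a multiple of $f$, so it remains supported on $Z$. Hence $|\phi(x)-\tanh z|\le\eta+|\zeta|+3\delta$. Since $\phi$ is bounded and $f$ is sparse, we also have $|(f,\phi(x))|\le C\delta$. By Eq. (12), $z$ solves Eq. (14) with

$$|e-u|\le C_0(\delta+\eta+|\zeta|), \tag{17}$$

where $C_0\ge1$ is absolute.

On a unit time interval, $\sup|\zeta|$ has mean at most $C\varepsilon$ and is a supremum of Gaussian variables of variance at most $\varepsilon^2/N$. Gaussian concentration [10] gives

$$\Pr\Big\{\sup_{[0,T]}|\zeta|>R\Big\}\le(T+1)\,e^{-NR^2/(8\varepsilon^2)}\qquad\text{for }\varepsilon\le cR. \tag{18}$$

We choose the parameters in the following order. Fix $K$ and $\theta$, then a constant $b\in(0,1/4]$ specified below. Take $s$ small in terms of these and $\sigma_0$. Take $\delta,\eta\le c\,s^6$ with $c$ a small absolute constant, so that $C_0(\delta+\eta)\le s^6/2$. Finally let $N$ be large. Set

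$$T=t_0+1+\frac4{\theta s^2}\log\frac{2(K+1)}{bs^2},$$

$$\mathcal U=\{|\tilde x|\le Ks\},\qquad\mathcal A=\Big\{\min_\pm|\tilde x\mp sv|\le\theta s\Big\}\subset\mathcal U.$$

**Convergence to the pattern.** Suppose Lemma 3 applies and $|\zeta|\le s^3$ on $[0,T]$. Let $\mu_0$ be either $s/2$ or $bs^3/2$. Assume that $\mu\ge\mu_0$ at some time in $[t_0,t_0+1]$, and that $|e|\le\theta s^2\mu_0/8$ afterwards.

For positive $\mu$ outside $\mathcal I=[(1-\theta/2)s,(1+\theta/2)s]$, the drift $\mu(s^2-\mu^2)$ points toward $\mathcal I$ with magnitude at least $\theta s^2\mu/2$. When $\mu\ge\mu_0$, the error in Eq. (15) is at most $\theta s^2\mu/8$, because $s^{21/4}=o(s^5)$. Thus $\mu$ moves toward $\mathcal I$ at speed at least $\theta s^2\mu/4$, and $\mu(T)\in\mathcal I$. Using $|v\mathbf 1_Z|\le C\sqrt\delta$, we find

$$|\tilde x(T)-sv|\le\theta s/2+Cs^3+Cs\sqrt\delta\le\theta s.$$

So $x(T)\in\mathcal A$. The argument for negative $\mu$ is the same.

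**Exit.** Let $x(0)\in\mathcal A$ and $u=0$. If $\sup_{[0,T]}|\zeta|\le\theta s^3/(32C_0)$, then $|e|\le\theta s^3/16$. Lemma 3 gives $|\mu(t_0)|\ge s/2$, and the case $\mu_0=s/2$ applies. By Eq. (18),

$$\Pr\{x(T)\notin\mathcal A\}\le p_{\rm out}:=(T+1)\,e^{-c_0\theta^2s^6N/\varepsilon^2},$$

with an absolute constant $c_0\le1$. We take $b=\sqrt{c_0}\,\theta$.

**Entry.** Let $x(0)\in\mathcal U$. Apply the input $u=\pm bs^3v$ during $[t_0,t_0+1]$, with the sign of $\mu(t_0)$, and no input otherwise. With probability at least $1/2$, we have $\sup_{[0,T]}|\zeta|\le s^6/(2C_0)$, and hence $|e-u|\le s^6$.

Suppose $\mu(t_0)\ge0$, in which case we use the plus sign. During the input, Eq. (15) gives $\dot\mu\ge bs^3/2$ whenever $0\le\mu\le s/2$. Thus $\mu(t_0+1)\ge bs^3/2$. Since $s^6\le\theta bs^5/16$ for small $s$, the case $\mu_0=bs^3/2$ gives $x(T)\in\mathcal A$. Negative $\mu(t_0)$ is symmetric.

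The input is adapted, and $\int\|u\|_2^2\,dt=Nb^2s^6$. By Girsanov's theorem, the density of the forced path law with respect to the unforced one has second moment $\exp[Nb^2s^6/(2\varepsilon^2)]$. The Cauchy–Schwarz inequality then gives, for the unforced network,

$$\Pr\{x(T)\in\mathcal A\}\ge p_{\rm in}:=\tfrac14\,e^{-c_0\theta^2s^6N/(2\varepsilon^2)}.$$

**Stationarity.** Invariance of $\pi$ implies $\pi(\mathcal A)\ge(1-p_{\rm out})\pi(\mathcal A)+p_{\rm in}\,\pi(\mathcal U\setminus\mathcal A)$. Therefore

$$\pi(\mathcal U\setminus\mathcal A)\le p_{\rm out}/p_{\rm in}\le e^{-cN/\varepsilon^2} \tag{19}$$

for large $N$, uniformly in the allowed $\phi$ and $\varepsilon$.

To prove Theorem 1, take $\sigma_0=\sigma$, $K=2$ and $\theta=1/4$. Outside $\mathcal U\setminus\mathcal A$ we have $|x|\ge3s/4$, so Eq. (19) gives $N^{-1}\operatorname{tr}C^x\ge s^2/2$. Equation (8) gives the mean-field bound once $\eta$ is small. For $\phi=\tanh$,

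$$\|C^x\|_F\ge N^{-1/2}\operatorname{tr}C^x\ge s^2\sqrt N/2,$$

while $\|\widehat C\|_F\le C\varepsilon^2\sqrt N$ by Eq. (9). After decreasing $\eta$ once more, $\mathcal E\ge c\,\varepsilon^{-2}$. This proves Theorem 1.

### E. Excluding other states near the threshold

Now let $s^2=(\sqrt2\sigma-1)/2$ and $\sigma_0=3/4$. The symmetric part of $J_*$ is $\kappa PHP+\lambda vv^\top/N$. Since $\|H\|\to2$, its largest eigenvalue is at most $1+3s^2$ with high probability. We show that $\pi$ concentrates on $\mathcal U$ for an absolute constant $K$.

A stationary sample $x(0)$ is the sum of a $\mathcal N(0,\varepsilon^2I)$ vector and a weighted average of past values of $J\phi(x)$. Thus $|x(0)|\le7$ except with probability $e^{-cN/\varepsilon^2}$. Run the network from this sample with $u=0$. By Eqs. (17) and (18), we have $|e|,|\zeta|\le s^3$ on any fixed time interval, with an exceptional probability of the same form. In particular, $|z|\le7$ on that interval.

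For real $t$ and $\ell=\log\cosh t$,

$$\tanh^2t\le2\ell,\qquad(t-\tanh t)\tanh t\ge c_1\frac{\ell^2}{1+\ell}$$

with an absolute $c_1\in(0,1]$. The first inequality follows from $\tanh^2t=1-e^{-2\ell}$. For the second, both sides are positive for $t\ne0$, of order $t^4$ at zero, and of order $|t|$ at infinity.

Let $V=N^{-1}\sum_i\log\cosh z_i$. By Eq. (14) and the convexity of $\ell^2/(1+\ell)$,

$$\begin{aligned}\dot V&\le-(\tanh z,\,z-\tanh z)+3s^2|\tanh z|^2+s^3|\tanh z|\\&\le-c_1\frac{V^2}{1+V}+7s^2V+s^4.\end{aligned}$$

Put $C_1=18/c_1$ and assume $C_1s^2\le1$. Then $\dot V\le-s^2V$ whenever $V\ge C_1s^2$. After a time depending only on $s$, we therefore have $|\tanh z|\le\sqrt{2C_1}\,s$. After a further such time, Eq. (14) gives $|z|\le(3\sqrt{2C_1}+2)s$.

With $K=3\sqrt{2C_1}+3$, stationarity now yields $\pi(\mathcal U^c)\le e^{-cN/\varepsilon^2}$. Choose $\sigma_1$ so close to $1/\sqrt2$ that $s$ meets all the smallness requirements for this $K$ and the given $\theta$. Together with Eq. (19), we obtain $\pi(\mathcal A^c)\le e^{-cN/\varepsilon^2}$. On $\mathcal A$, for the appropriate sign,

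$$|\phi(x)\mp sv|\le\eta+2\delta+\theta s+Cs^3\le2\theta s.$$

This proves Eq. (6).

For even $m$, a telescoping sum shows that on $\mathcal A$ the tensors $\phi(x)^{\otimes m}$ and $s^mv^{\otimes m}$ differ by at most $2m\theta s(3s/2)^{m-1}$ in root mean square. The complement of $\mathcal A$ contributes $o(1)$ to the average, since $\phi$ is bounded. This gives the first line of Eq. (7).

The case $m=2$ shows that each of the $(m-1)!!$ pairings equals $s^m[v^{\otimes m}+O_m(\theta)]$, which gives the second line. Tuples with a repeated index form a fraction $o(1)$ of all tuples and contribute at most $m^2|v|_4^4/N$ to the mean square of $v^{\otimes m}$. The estimates therefore also hold over distinct indices. This proves Theorem 2.

### F. Below the threshold

By Lemma 1, we may assume that $Lw(J)\le1-c$. Compare two solutions of Eq. (1) on $[0,T]$, both started at zero with the same noise, one of which receives an additional input $u$. Let $\Delta$ be the difference of their preactivations and $r$ the difference of their rates. Extend $r$ and $u$ by zero outside $[0,T]$.

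Monotonicity gives $r_i^2\le Lr_i\Delta_i$. Moreover, $\Delta$ is obtained from $Jr+u$ by the filter $1/(1+i\omega)$, whose modulus is at most one. Parseval's identity gives

$$L^{-1}\|r\|_{L^2}^2\le\int_0^Tr\cdot\Delta\,dt\le w(J)\|r\|_{L^2}^2+\|r\|_{L^2}\|u\|_{L^2}.$$

Hence $\|r\|_{L^2}\le C\|u\|_{L^2}$ and $\|\Delta(T)\|_2\le\|Jr+u\|_{L^2}\le C\|u\|_{L^2}$, uniformly in $T$.

It follows that $x(T)$ and $\phi(x(T))$ are $C\varepsilon$-Lipschitz functions of $W$ in the Cameron–Martin norm. They are centered because $\phi$ is odd. By Gaussian concentration, their projections on any Euclidean unit vector are sub-Gaussian with scale $C\varepsilon$. Letting $T\to\infty$ gives

$$\|C^x\|+\|C^\phi\|\le C\varepsilon^2,\qquad\langle x_i^6\rangle\le C\varepsilon^6.$$

The root-mean-square bound follows from $\|\cdot\|_F\le\sqrt N\|\cdot\|$.

For $\phi=\tanh$, let $x^{\rm lin}$ be the stationary linear network driven by the same noise. Then

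$$x(0)-x^{\rm lin}(0)=\int_0^\infty e^{t(J-I)}J\,[\tanh x-x](-t)\,dt.$$

Since $\|e^{t(J-I)}\|\le e^{-ct}$ and $|\tanh x_i-x_i|\le|x_i|^3$, we get $\langle\|x-x^{\rm lin}\|_2^2\rangle\le CN\varepsilon^6$.

For any random vectors, $\|\langle XY^\top\rangle\|_F^2\le\|\langle XX^\top\rangle\|\,\langle\|Y\|_2^2\rangle$, by the Cauchy–Schwarz inequality applied to each column. Taking $Y=x-x^{\rm lin}$ and $X=x$ or $x^{\rm lin}$ gives $\|C^x-C^{\rm lin}\|_F\le C\varepsilon^4\sqrt N$. With Eq. (9), this yields $\mathcal E\le C\varepsilon^2$ and proves Theorem 3.

## VI. Conclusion

We have constructed connectivities whose diagrams agree with those of Gaussian weights at every fixed order, but whose stationary statistics differ at leading order. For weakly driven tanh networks with $\sigma<1$, the threshold for this failure is $\sigma=1/\sqrt2$. Above it, a proof of the stationary formulae for independent weights must use more than Eq. (5). Counting equilibria is one argument of a different kind: Touboul [11] shows that, for Gaussian weights with $\sigma<1$, equilibria of macroscopic size are exponentially unlikely.

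The construction also bears on checking a given matrix. The map in Eq. (10) is efficiently computable. Suppose an efficient test accepted most Gaussian matrices and rejected every matrix with the behavior in Theorem 1. It would then detect a noisy sparse vector in a random subspace of linear dimension, a task that is conjectured to be hard [7].

We have identified the stationary law only near the threshold, and we have not treated $\phi=\tanh$ itself for $\sigma\ge1$. Below the threshold, our error bound is in powers of $\varepsilon$. We have not proved the $1/\sqrt N$ error estimates of Ref. [4] at fixed noise.

## Appendix A: Norms in a quiet ensemble

We use two classical facts under $\mathbb Q$.

1. For fixed $k$, $\|J^k\|\le(k+1)\sigma^k+o(1)$ with high probability [12].
2. For fixed $\alpha$, the matrix $Y_\alpha=(e^{i\alpha}J+e^{-i\alpha}J^\top)/2$ is a Hermitian Wigner matrix with off-diagonal variance $\sigma^2/(2N)$, so $\|Y_\alpha\|\to\sqrt2\sigma$ [13].

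Let $Y$ be $J^k$ or $Y_\alpha$, and let $b$ be the corresponding limiting bound. The function $\|Y\|$ is Lipschitz in $J$ on $\{\|J\|\le3\sigma\}$, a set whose complement has exponentially small probability. Gaussian concentration gives $\mathbb Q\{\|Y\|>b+a\}\le e^{-cN}$ for each $a>0$.

Take $\ell=\lceil\log^2N\rceil$ and $F=\operatorname{tr}(YY^\dagger)^\ell$. The Gaussian tail of $\|J\|$ gives $\mathbb E_{\mathbb Q}\|Y\|^{8\ell}\le C^\ell$. Splitting according to the event above and applying the Cauchy–Schwarz inequality, we find $\mathbb E_{\mathbb Q}F^2\le2N^2(b+a)^{4\ell}$ for large $N$. Equation (5) now gives

$$\mathbb E_{\mathbb P}\|Y\|^{2\ell}\le\mathbb E_{\mathbb P}F\le CN(b+a)^{2\ell}.$$

By Markov's inequality, $\mathbb P\{\|Y\|>b+2a\}\to0$.

The case $Y=J$ bounds $\|J\|$. Since $w(J)=\max_\alpha\|Y_\alpha\|$, a finite net of angles bounds $w(J)$. Finally, choose $k_0$ with $(k_0+1)\sigma^{k_0}<\rho^{k_0}$. With high probability $\|J^{k_0}\|\le\rho^{k_0}$, and submultiplicativity gives $\|J^k\|\le C\rho^k$ for all $k$. This proves Lemma 1.

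## Appendix B: The transverse matrix

Write $J(\Gamma_0)=\kappa(H+S_0)$. Given $H$ and $a$, the matrix $S_0$ has the law of $S$, so it is independent of $(H,v)$. The difference $J(\Gamma)-J(\Gamma_0)$ has the form $\xi v^\top-v\xi^\top$. Hence

$$B=\kappa P(H+S_0)P.$$

Conditionally on $v$, the laws of $PHP$ and $B$ are invariant under orthogonal transformations of $v^\perp$.

On $v^\perp$, we may therefore diagonalize $PHP$ by a Haar matrix that is independent of its eigenvalues. These eigenvalues interlace those of $H$. By the semicircle law and the convergence of the extreme eigenvalues [13], their ordered list is uniformly $o(1)$-close to the semicircle quantiles.

Replace this list by the ordered spectrum of an independent Gaussian orthogonal matrix of dimension $N-1$ and off-diagonal variance $1/N$. The replacement changes $B$ by $o(1)$ in norm. It produces a matrix on $v^\perp$ with independent $\mathcal N(0,\sigma^2/N)$ entries in any orthonormal basis. Consequently, for each fixed $k\ge1$, with high probability,

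$$\|B^k\|\le(k+1)\sigma^k+o(1),\qquad N^{-1}\operatorname{tr}B^k=o(1).$$

Put $\rho=(1+\sigma_0)/2$ and $\gamma=(1-\rho)/2$. As in Appendix A, $\|B^k\|\le C\rho^k$ for all $k$. Since $\rho<1-\gamma$, this proves the first bound of Lemma 2. It also gives a $k_1$, depending only on $\sigma_0$, such that the terms with $k>k_1$ contribute at most $1/4$ to the second sum.

Now fix $k\le k_1$. Without changing its law, replace $B$ by $OBO^\top$, where $O$ is an independent Haar rotation of $v^\perp$. Condition on $v$ and $B$, with $\|B\|\le3$. For Euclidean unit vectors $u$ and $u'$, the function $u^\top OB^kO^\top u'$ is $2\cdot3^k$-Lipschitz in $O$ for the Frobenius norm, and its mean is

$$\frac{\operatorname{tr}B^k}{N-1}\,u^\top Pu'=o(1).$$

By concentration on the rotation group [10], it deviates from this mean by more than $t$ with probability at most $2e^{-c_kNt^2}$.

Take a $1/4$-net of the unit sphere on each set of $\lfloor pN\rfloor$ coordinates. For $p\le1/2$, there are at most $e^{CNp\log(1/p)}$ pairs of net points, and $\|B^k\|_*$ is at most twice the maximum over these pairs. A union bound gives, with high probability,

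$$\|B^k\|_*\le C_k\sqrt{p\log(1/p)}+o(1).$$

For small enough $p$, the terms with $k\le k_1$ also contribute at most $1/4$. This proves Lemma 2.
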